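\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\def\eps{\epsilon}
\def\te{\tilde\epsilon}
\def\tl{\tilde\lambda}
\def\lt{\lambda_T}
\newcommand{\R}{\mathbb{R}}

\title{Faster learning with updated feedback connections:\\
a short proof for linear networks of any depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Amit's theorem that a linear network, trained from zero
weights with random feedback connections, converges faster the more strongly these
connections are updated. The original proof differentiates the individual weights
with respect to the update parameter. It covers two layers, and three layers under
conditions on the initial feedback. We compare two networks at equal error instead
of at equal time, and the result follows from writing the rate of convergence in
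two ways. The argument is the same at every depth and needs none of the three layer
conditions. We also recover the accompanying statements about the individual
weights, except for one about the top weight, which we show is false as printed and
prove in a corrected form.
\end{abstract}

\section{Introduction}

Back-propagation sends the error down a network through the transposes of the
feedforward weights. A more plausible model of the brain gives the error its own
connections. These can be random and fixed \cite{Lilli}, or they can start at random
and receive the same Hebbian increments as the feedforward weights. Amit \cite{amit}
calls the two schemes fixed and updated random feedback (FRFB and URFB), and joins
them by multiplying the feedback increments by a parameter $\eps$. Thus $\eps=0$ is
FRFB and $\eps=1$ is URFB.

The main mathematical result of \cite{amit} is that in a linear network, initialized
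so that the singular directions decouple, the error decays exponentially at a rate
that increases with $\eps$. Theorem 1 of that paper treats two layers. Theorem 2
treats three layers when the initial feedback weights are small and their ratio
satisfies an inequality. Greater depths are left open. The proof fixes the time and
shows that each factor in the rate increases with $\eps$. This requires a closed
equation for each of the lower weights, with nested square roots in the case of three
layers, and a sign analysis of its derivative in $\eps$.

Our contribution is to show that none of this is needed. We fix the value of the
error rather than the time. One identity, equation \eqref{two} below, then shows that
the network with the larger $\eps$ has the larger rate, so it reaches every level of
error first. Nothing is differentiated in $\eps$, and there are no estimates or cases.
The conclusion holds for any depth and all positive initial feedback weights
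(Theorem \ref{main}).

Theorem 2 of \cite{amit} also asserts that the three scalar weights
$\lambda_1,\lambda_2,\lambda_3$ increase with $\eps$. We do not need such statements
to control the error, and deduce them afterwards (Theorem \ref{weights}). For
$\lambda_1$ and $\lambda_2$ we obtain them under weaker hypotheses. For $\lambda_3$ a
correction is necessary: this weight increases with $\eps$ early in training, but its
limit strictly decreases with $\eps$. The proof in \cite{amit} in fact deals with
$\eps\lambda_3^2$, and we confirm that this quantity increases at all times.

Section \ref{rel} reviews earlier work and section \ref{URFB} sets up the equations.
In section \ref{theory} we derive the identity and explain its use. A discussion
follows, and the theorems are stated and proved in the Appendix.

\section{Related work}\label{rel}

Separate feedback weights that share the increments of the feedforward weights go back
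to \cite{zipser}, and fixed random feedback was proposed in \cite{Lilli}. The model
studied here is that of \cite{amit}, whose reduction to scalar equations follows
\cite{saxe}. The conservation law \eqref{cons} and the rate formula \eqref{rate} also
come from \cite{amit}. Each takes a line, and we derive them again. We know of no
other proof of the monotonicity in $\eps$.

In \cite{baldi1,baldi2} updated feedback is studied under the name adaptive random
back-propagation. Convergence for linear chains of any length is proved in
\cite{baldi2} by reducing to an equation for the top weight, which is our parameter as
well. In \cite{girotti} convergence results and rates are given for linear networks
with fixed feedback. These theorems concern a single learning rule, whereas our
question is how different rules compare.

For gradient descent, the idea of passing to a closed equation for the product of the
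weights appears in \cite{saxe,arora}. Closest to our point of view is \cite{min}, where
the instantaneous rate of a scalar two layer network is expressed through this product
and a conserved quantity; see also \cite{tarmoun}. We borrow this point of view. What
we add is the identity \eqref{two} and the comparison in $\eps$ that it yields.

\section{The updated random feedback algorithm}\label{URFB}

Take a linear network with $k\ge2$ weight matrices $W_i\in\R^{n_i\times n_{i-1}}$,
whitened inputs and quadratic loss. Let $T$ be the target matrix and
$E=T-W_k\cdots W_1$. The feedforward weights start at zero and the feedback matrices
obey $\dot R_i=\eps\dot W_i^t$, with $\eps\ge0$. The learning equations are therefore
\begin{equation}\label{mat}
\dot W_i=R_{i+1}\cdots R_k\,E\,W_1^t\cdots W_{i-1}^t,
\qquad R_j=R_j(0)+\eps W_j^t .
\end{equation}
Empty products equal the identity. As in \cite{amit} we assume
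$$T=U_{k+1}\Lambda_TU_1^t,\qquad R_j(0)=U_j\Lambda_{R,j}U_{j+1}^t,\quad j=2,\ldots,k,$$
where each $U_j\in\R^{n_{j-1}\times n_k}$ has orthonormal columns and
$\Lambda_T,\Lambda_{R,j}$ are positive diagonal matrices. Substitute
$W_i=U_{i+1}\Lambda_iU_i^t$ with $\Lambda_i$ diagonal. The inner factors $U_j^tU_j$
cancel, and \eqref{mat} becomes, for each diagonal position,
\begin{equation}\label{ode}
\dot\lambda_i=e\prod_{j<i}\lambda_j\prod_{j>i}(r_j+\eps\lambda_j),
\qquad \lambda_i(0)=0,\qquad i=1,\ldots,k,
\end{equation}
where
$$p=\lambda_1\cdots\lambda_k,\qquad e=\lt-p .$$
Here $\lt>0$ and $r_j>0$ are the entries of $\Lambda_T$ and $\Lambda_{R,j}$; in
\cite{amit} $r_j$ is written $\lambda_{R,j}$. The total error $\mathrm{tr}(E^tE)$ is
the sum of $e^2$ over the diagonal positions, so it is enough to study \eqref{ode}.

\section{Mathematical analysis}\label{theory}

By \eqref{ode} we have
$\lambda_{j-1}\dot\lambda_{j-1}=(r_j+\eps\lambda_j)\dot\lambda_j$, which integrates to
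\begin{equation}\label{cons}
\lambda_{j-1}^2=2r_j\lambda_j+\eps\lambda_j^2,\qquad j=2,\ldots,k.
\end{equation}
The product rule gives
\begin{equation}\label{rate}
\dot p=-\dot e=Ke,\qquad
K=\sum_{i=1}^k\ \prod_{j<i}\lambda_j^2\ \prod_{j>i}\lambda_j(r_j+\eps\lambda_j).
\end{equation}
We call $K$ the {\it rate}. We want to see that, for a given value of $p$, it
increases with $\eps$.

\subsection{Two layer network}

For $k=2$ this can be read off directly. By \eqref{cons},
$$p^2=\lambda_2^3(2r_2+\eps\lambda_2),\qquad K=2\lambda_1^2-r_2\lambda_2 .$$
If the weights are positive and we raise $\eps$ with $p$ fixed, then $\lambda_2$ goes
down, $\lambda_1=p/\lambda_2$ goes up, and so $K$ goes up.

\subsection{Deeper networks}

At any depth, raising $\eps$ with $p$ fixed still lowers the top weight $\lambda_k$,
and this is all we need to know about the weights. For positive weights satisfying
\eqref{cons},
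\begin{equation}\label{two}
\frac{K}{p^2}
=\sum_{i=1}^k\frac1{\lambda_i^2}\prod_{j>i}\Big(\eps+\frac{r_j}{\lambda_j}\Big)
=\frac1{\lambda_k^2}\sum_{i=1}^k\prod_{j>i}
\frac{r_j+\eps\lambda_j}{2r_j+\eps\lambda_j}.
\end{equation}
The first form is \eqref{rate} divided by $p^2$. For the second, write \eqref{cons} as
$\lambda_{j-1}^2/\lambda_j^2=\eps+2r_j/\lambda_j$ and multiply over $j>i$ to get
$\lambda_i^2=\lambda_k^2\prod_{j>i}(\eps+2r_j/\lambda_j)$.

The first form grows when $\lambda_k$ is lowered with $\eps$ fixed. The second grows
when $\eps$ is raised with $\lambda_k$ fixed. Both changes thus push $K/p^2$ in the
same direction. The Appendix gives the complete argument, for all $k\ge2$ at once.

\section{Discussion}

In the decoupled linear model, updating the feedback weights lowers the error at every
positive time, whatever the depth. The extra conditions in the three layer theorem of
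\cite{amit} play a role only in the behavior of the middle weight, which the rate of
convergence does not require us to track.

We have kept the two structural assumptions of \cite{amit}: the feedforward weights
start at zero, and the initial feedback is aligned with the singular vectors of the
target. Without the second one the equations do not decouple and the state is no
longer determined by the size of the error. Our argument does not cover that case, nor
does it cover nonlinear units.

\section*{Appendix: Statement of theorems and proofs}

Fix $k\ge2$ and positive numbers $\lt,r_2,\ldots,r_k$. Throughout, $0\le\eps<\te$, and
a tilde marks quantities computed with $\te$ in place of $\eps$.

\subsection*{The error}

\begin{thm}\label{main}
The solution of \eqref{ode} exists for all $t\ge0$ and has $e>0$. The rate
$K=-\dot e/e$ increases in time to a finite limit $K(\infty)>0$, so $e^2$ tends to zero
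exponentially fast. For every $t>0$,
$$\tilde e(t)<e(t),\qquad \tilde K(t)>K(t),\qquad\text{and}\qquad
\tilde K(\infty)>K(\infty).$$
\end{thm}

\begin{proof}[Proof of Theorem 1]
{\it Convergence.} While the solution exists, \eqref{rate} gives
$e=\lt\exp(-\int_0^tK)>0$. By \eqref{cons},
$(r_j+\eps\lambda_j)^2=r_j^2+\eps\lambda_{j-1}^2$ never vanishes, so
$r_j+\eps\lambda_j$ stays positive. Then \eqref{ode} shows successively that
$\lambda_1,\ldots,\lambda_k$ are positive and increasing for $t>0$. Their product is
below $\lt$, so they are bounded, exist for all time and have positive limits. By
\eqref{rate}, $K$ increases to a finite positive limit, and hence $p\to\lt$
exponentially fast.

\smallskip\noindent
{\it Comparison at equal error.} Let $\Gamma_\eps$ be the curve of positive vectors
satisfying \eqref{cons}, parametrized by $z=\lambda_k$. Applying \eqref{cons} for
$j=k,\ldots,2$ shows that each coordinate increases continuously from $0$ to $\infty$
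with $z$. It also shows that for fixed $z$ each coordinate is nondecreasing in $\eps$,
and $\lambda_{k-1}$ is strictly increasing. So for each $u>0$ exactly one point of
$\Gamma_\eps$ has product $u$, and the value $K_\eps(u)$ of $K$ at this point is
continuous and increasing in $u$. The points of $\Gamma_\eps$ and $\Gamma_{\te}$ with
product $u$ have parameters $z>\tilde z$.

Write $Q(z,\eps)$ for the quantity in \eqref{two}. By the first form it is strictly
decreasing in $z$. By the second it is nondecreasing in $\eps$, because
$\eps\lambda_j$ increases with $\eps$ and $(r+x)/(2r+x)$ increases with $x\ge0$.
Therefore
\begin{equation}\label{key}
K_{\te}(u)=u^2Q(\tilde z,\te)>u^2Q(z,\te)\ge u^2Q(z,\eps)=K_\eps(u).
\end{equation}

\smallskip\noindent
{\it Comparison at equal time.} For $t>0$ we have $\dot p=(\lt-p)K_\eps(p)>0$.
Separating variables on $[s,t]$ and letting $s\downarrow0$ gives
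$$\int_0^{p(t)}\frac{du}{(\lt-u)K_\eps(u)}
=t=\int_0^{\tilde p(t)}\frac{du}{(\lt-u)K_{\te}(u)} .$$
The second integrand is strictly smaller by \eqref{key}, so $\tilde p(t)>p(t)$, that
is $\tilde e(t)<e(t)$. It follows that
$\tilde K(t)=K_{\te}(\tilde p)\ge K_{\te}(p)>K_\eps(p)=K(t)$. The inequality for the
limits is \eqref{key} at $u=\lt$.
\end{proof}

This contains Theorem 1 of \cite{amit} and the conclusion about the error in its
Theorem 2.

\subsection*{The individual weights}

It remains to treat the assertions about the weights. Theorem 2 of \cite{amit} assumes
$k=3$, $r_2,r_3<\delta\ll\lt<1$, and $2r_2>(1+\sqrt{1+\eps})\,r_3$ for the values of
$\eps$ considered. These imply the hypotheses of part (c) below as soon as
$\delta\le\lt/2$. Part (a) shows that the assertion made there about $\lambda_3$ fails
for all large $t$.

\begin{thm}\label{weights}
Let $t>0$.
\begin{enumerate}
\item[(a)] $\tl_1(t)>\lambda_1(t)$, whereas $\tl_k(\infty)<\lambda_k(\infty)$.
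\item[(b)] If $\tilde p(t)\le\lt/2$, then $\tl_i(t)>\lambda_i(t)$ for all $i$.
\item[(c)] If $k=3$, $2r_3^3\le\lt$ and $2r_2\ge(1+\sqrt{1+\te})\,r_3$, then
$\tl_2(t)>\lambda_2(t)$ and $\te\,\tl_3(t)^2>\eps\,\lambda_3(t)^2$.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of Theorem 2]
The right side of \eqref{cons} strictly increases in both $\lambda_j$ and $\eps$.
Hence for any points $\lambda\in\Gamma_\eps$ and $\tl\in\Gamma_{\te}$,
\begin{equation}\label{up}
\tl_i\le\lambda_i\quad\Longrightarrow\quad\tl_j<\lambda_j\ \text{ for all }j>i.
\end{equation}

(a) If $\tl_1(t)\le\lambda_1(t)$, then \eqref{up} gives $\tilde p(t)<p(t)$, contrary to
Theorem \ref{main}. The two limit points both have product $\lt$, so the second claim
is the inequality $\tilde z<z$ in the proof of that theorem.

\smallskip
(b) Put $D=\tl_i^2-\lambda_i^2$. By \eqref{ode},
$$\lambda_i\dot\lambda_i=p(\lt-p)\prod_{j>i}\Big(\eps+\frac{r_j}{\lambda_j}\Big).$$
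On $(0,t]$ we have $p<\tilde p\le\lt/2$, so $p(\lt-p)<\tilde p(\lt-\tilde p)$. With
\eqref{up} this shows that $\dot D>0$ at every point of $(0,t]$ where $D\le0$. If
$D(t)\le0=D(0)$, then $D$ attains its minimum over $[0,t]$ at a point of $(0,t]$.
There $D\le0$ and $\dot D\le0$, a contradiction.

\smallskip
(c) Write $y=\lambda_2$, $z=\lambda_3$ and $\rho=r_3/(2r_2)$. The last hypothesis says
$1-\rho\ge\rho\sqrt{1+\te}$, and squaring gives $\te\rho^2\le1-2\rho$. By \eqref{cons},
$p^2=y^2z^2(2r_2y+\eps y^2)$ and $\eps z^2=y^2-2r_3z$. Eliminating $\eps$, we find that
on both curves
\begin{equation}\label{free}
p^2=y^6+2r_2y^3z\,(z-2\rho y).
\end{equation}

Suppose first that $\tilde z\le\rho\tilde y$ at time $t$. Then
$\tilde y^2=2r_3\tilde z+\te\tilde z^2\le2\rho r_3\tilde y+(1-2\rho)\tilde y^2$, so
$\tilde y\le r_3$. By \eqref{free}, $\tilde p<\tilde y^3\le\lt/2$, and (b) gives
$\tilde y>y$.

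Suppose next that $\tilde z>\rho\tilde y$, and take the point of $\Gamma_\eps$ whose
second coordinate is $\tilde y$. Its third coordinate exceeds $\tilde z$ by \eqref{up}.
The right side of \eqref{free} increases in $z$ for $z\ge\rho y$, so the product at
this point exceeds $\tilde p(t)$, and hence $p(t)$. Along $\Gamma_\eps$ the product
increases with the second coordinate, so again $\tilde y>y$.

Finally, $\te\tilde z^2>\eps z^2$ is clear if $\tilde z\ge z$. Otherwise
$\te\tilde z^2=\tilde y^2-2r_3\tilde z>y^2-2r_3z=\eps z^2$.
\end{proof}

\end{document}
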